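# Hidden Complementarity and Approximability: Influence Maximization without Modularity Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowd influence makes the Social Influence Maximization Problem (SIMP) on hypergraphs non-submodular. Zheng, Wang, and Wu obtain approximation ratios of order $1/\Delta$ in time $2^{O(\Delta)}N^{O(1)}$, where $\Delta$ is the supermodular degree and $N$ is the input length. Their algorithms use the modularity set of every user, which is not part of the input. This paper asks whether the hypergraph alone suffices. It does when all weights are 0 or 1, because the modularity sets can then be computed in time $4^{\Delta}N^{O(1)}$. With fractional weights, computing them is NP-hard even when $\Delta\le1$. Moreover, no algorithm with time $2^{O(\Delta)}N^{O(1)}$ has a ratio of $1/\mathrm{poly}(\Delta)$, unless planted cliques can be detected in time $n^{O((\log\log n)^2)}$. We then study the trade-off between time and ratio in shallow hypergraphs, where members of crowds receive no influence. Given a bound $d\ge\Delta$ and constants $0\le a<1$ and $b>0$, a ratio of $2^{-O(d^b)}$ is achievable there in time $N^{O(d^a)}$ if $a+b\ge1$. It is not achievable if $a+b<1$, unless planted cliques can be detected in time $n^{O((\log n)^{1-\epsilon})}$ for some $\epsilon>0$.**

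***Index Terms*—Social influence maximization; hypergraphs; supermodular degree; parameterized approximation; planted clique.**

## I. Introduction

Users of Online Social Networks (OSNs) adopt products and opinions from their contacts. The Social Influence Maximization Problem (SIMP) asks for $k$ seed users whose adoption spreads as widely as possible [2]. A user may respond to a group of contacts more strongly than to its members separately. Zheng, Wang, and Wu [1] model this crowd influence with hyperedges, and show that the resulting objective need not be submodular.

Their remedy is the *modularity set* $M_v$, which consists of the users who can raise the marginal gain of $v$. Let $\Delta=\max_v|M_v|$. Building on [3, 4], they select a seed $v$ together with a subset of $M_v$, and obtain ratios of $\frac1{\Delta+2}$ and $1-e^{-1/(\Delta+1)}$. The running time is $2^{O(\Delta)}$ times a fixed polynomial, so the method scales to large networks with a small $\Delta$.

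However, this running time does not include finding the sets $M_v$, whose definition ranges over all seed sets. They cannot be read off the hyperedges either. In Table I, Alice and Bob influence Charlie both individually and as a crowd. With the weights in the first row, which come from the example in [1], Alice lowers Bob's gain. With those in the second row, she raises it.

TABLE I. Increase in Charlie's activation probability from seeding Bob.

| Weights (Alice, Bob, crowd) | Alice is not a seed | Alice is a seed |
|---|---|---|
| 0.5, 0.7, 0.6 | 0.7 | 0.44 |
| 0.1, 0.1, 0.6 | 0.1 | 0.576 |

This paper asks: *can the guarantees of [1] be obtained from the hypergraph alone, and if not, what is lost?* The question is computational, since the hypergraph determines every $M_v$. An algorithm also has considerable freedom. It sees all hyperedges, it may seed any intermediate node, and it need not compute the modularity sets at all.

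Let $N$ be the input length, and let $d\ge\Delta$ be a known bound. The contributions are the following.

- For weights in $\{0,1\}$, all modularity sets are computable in time $4^\Delta N^{O(1)}$. For fractional weights, distinguishing $\Delta=0$ from $\Delta=1$ is NP-hard.
- No algorithm with time $2^{O(d)}N^{O(1)}$ has a ratio of $1/\mathrm{poly}(d)$, unless planted cliques can be detected in time $n^{O((\log\log n)^2)}$.
- On shallow hypergraphs (Definition 2), for every $K\ge1$, a greedy algorithm with time $N^{K+O(1)}$ has a ratio of $2^{-(\Delta+1)/K}/(4\Delta+4)$. It uses neither $M_v$ nor $\Delta$.
- This trade-off is optimal in its powers of $d$, unless planted cliques can be detected in time $n^{O((\log n)^{1-\epsilon})}$ for some $\epsilon>0$. Under the same assumption, the guarantees of [1] are unattainable already for crowds of at most seven users.

## II. Related Works

Kempe et al. [2] proved that the independent cascade is submodular on ordinary graphs. Mossel and Roch [7] extended this to threshold models with submodular local rules. Without submodularity, the problem has strong inapproximability results [2, 6, 8], which do not assume a small $\Delta$. Hung et al. [6] proposed a greedy algorithm that selects groups of nodes from hyperedges. Algorithm 2 below extends that idea to unions of heads.

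Feige and Izsak [3] introduced the supermodular degree, and Feldman and Izsak [4] treated cardinality constraints. Both papers assume an oracle that returns $M_v$. The closest work without that oracle is by Chen, Teng, and Zhang [5]. They obtain a ratio of order $1/d$ by trying all batches of $d+1$ nodes, which takes $|V|^{d+O(1)}$ evaluations. They also point out that known dependencies allow faster algorithms. Theorem 2 shows that, under a planted clique assumption, their exponent cannot be reduced to $d^a$ with $a<1$, even for explicitly given influence functions.

The best known algorithms for planted clique [9] take time $n^{O(\log n)}$. Manurangsi, Rubinstein, and Schramm [10] conjectured that time $n^{o(\log n)}$ is impossible, and derived a $2^{o(k)}$ inapproximability for Densest $k$-Subhypergraph. We use weaker assumptions, which seems prudent after the reported refutation of the Exponential Time Hypothesis (see [12]). We borrow from [10] the use of the randomized graph product [11] and the method for analyzing it on random graphs. Their result does not answer our question, because its objective has no small bound on $\Delta$. Our reduction must cancel every complementary pair outside one hidden set, while preserving a large gap.

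Three other known ideas are used. A concave function of cardinality can cancel complementarity [13]. Minimal generators of a closure can be listed by substitution [14, 15]. The counting step in Lemma 5 is the usual one in lower bounds for group testing [16].

## III. Model and Formulation

### A. Model and Notations

We use the model of [1]. In a directed hypergraph $G=(V,E)$, a hyperedge $e$ leads from a nonempty head $H_e$ to a tail $T_e$, and has a rational weight $w_e\in[0,1]$. A head with at least two nodes is a *crowd*. The hypergraph is listed explicitly, and $N\ge|V|+|E|$ is its encoding length. We abbreviate $S\cup\{v\}$ to $S+v$ and $S\setminus\{v\}$ to $S-v$. Logarithms have base 2.

### B. Independent Cascade and Modularity Sets

Each pair $(e,y)$ with $y\in T_e$ is independently *live* with probability $w_e$. A node set is *closed* if it contains $y$ whenever it contains $H_e$ and $(e,y)$ is live. Let $\mathrm{cl}(S)$ be the smallest closed superset of $S$. The influence spread is $\sigma(S)=\mathbb E|\mathrm{cl}(S)|$, and marginal gains are written $\sigma(A\mid S)=\sigma(S\cup A)-\sigma(S)$.

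***Definition 1:*** Distinct nodes $u,v$ are *complementary* if some $S\subseteq V-u-v$ satisfies
$$\sigma(S+u+v)-\sigma(S+u)-\sigma(S+v)+\sigma(S)>0. \tag{1}$$
The set $M_v$ consists of the nodes complementary to $v$, and $\Delta=\max_v|M_v|$.

Thus $\sigma$ is submodular exactly when $\Delta=0$. Adding the nodes of $X\setminus M_v$ one at a time shows that
$$\sigma(v\mid S\cup X)\le\sigma\big(v\mid S\cup(X\cap M_v)\big). \tag{2}$$

***Definition 2:*** A hypergraph is *shallow* if no node of a crowd belongs to any tail. It is *two-level* if $V$ is the disjoint union of nonempty sets $U$ and $T$, every head lies in $U$, every tail equals $T$, and every weight is below 1.

Ordinary graphs and two-level hypergraphs are shallow. In a shallow hypergraph, cascades along ordinary edges may have any length.

### C. Problem Formulation

The SIMP is to maximize $\sigma(S)$ subject to $|S|\le k$, where $1\le k\le|V|$. The optimal value is denoted by OPT. An algorithm receives $G$, $k$, and an integer $d\ge2$ with the promise that $\Delta\le d$. It does not receive the modularity sets. It has ratio $\rho$ if it returns a feasible set with spread at least $\rho\cdot\mathrm{OPT}$, with probability at least $2/3$.

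***Definition 3:*** A *null graph* has $n$ vertices, and each pair is independently an edge with probability $1/2$. A *planted graph* also has a clique added on $\lceil n^\delta\rceil$ random vertices. Planted cliques can be *detected* in a given time if, for every fixed $\delta\in(0,\frac12)$, a randomized algorithm with that running time identifies each of the two distributions with probability at least $2/3$. Hidden constants may depend on $\delta$.

## IV. Analysis

### A. A Test for Complementarity

Consider a two-level hypergraph, and call $o_e=w_e/(1-w_e)$ the *odds* of $e$. For distinct $u,v\in U$ and $B\subseteq U-u-v$, define
$$\alpha=\prod_{e:\,u\in H_e\subseteq B+u}(1+o_e)-1,\qquad \beta=\prod_{e:\,v\in H_e\subseteq B+v}(1+o_e)-1,$$
$$\gamma=1-\prod_{e:\,\{u,v\}\subseteq H_e\subseteq B+u+v}(1-w_e).$$
Each of $\alpha$ and $\beta$ is at least the sum of the odds in its product. In contrast, $\gamma$ is at most the corresponding sum, and $\gamma<1$.

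***Lemma 1:*** In a two-level hypergraph, every complementary pair lies in $U$. Nodes $u,v\in U$ are complementary if and only if $\gamma>\alpha\beta$ for some $B$.

*Proof:* Let $\Phi(B)=\prod_{e:H_e\subseteq B}(1-w_e)$. For $B=S\cap U$, we have
$$\sigma(S)=|S|+|T\setminus S|\,(1-\Phi(B)). \tag{3}$$
The left side of Eq. 1 is zero for two nodes of $T$. It is $\Phi(B+u)-\Phi(B)\le0$ for $u\in U$ and $v\in T$. For $u,v\in U$, it equals
$$|T\setminus S|\,\Phi(B)\left[\frac1{1+\alpha}+\frac1{1+\beta}-1-\frac{1-\gamma}{(1+\alpha)(1+\beta)}\right]=\frac{|T\setminus S|\,\Phi(B)\,(\gamma-\alpha\beta)}{(1+\alpha)(1+\beta)}.$$
Since $\Phi(B)>0$ and we may take $S=B$, the lemma follows. ■

### B. NP-hardness of Modularity Sets

***Theorem 1:*** It is NP-hard to distinguish $\Delta=0$ from $\Delta=1$, even in two-level hypergraphs with $|T|=1$ and heads of at most three nodes.

*Proof:* We reduce from deciding whether a graph $\Gamma$ has an independent set of size $j\ge2$. Let $U=V(\Gamma)+u+v$ for two new nodes $u,v$. Create hyperedges with the following heads:

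- $\{u\}$ with odds $1-2^{1-j}$, and $\{v\}$ with odds 1;
- $\{x\}$ with odds 2 and $\{u,v,x\}$ with odds 1, for each vertex $x$ of $\Gamma$;
- $\{u,x,y\}$ with odds 1, for each edge $xy$ of $\Gamma$.

A pair that includes a vertex of $\Gamma$ always has $\alpha\beta\ge2\cdot\frac12>\gamma$, so it is not complementary. For the pair $u,v$, we have $\beta=1$ and $\gamma=1-2^{-|B|}$. If $B$ contains an edge, then $\alpha\ge1>\gamma$. Otherwise $\alpha=1-2^{1-j}$, and $\gamma>\alpha\beta$ holds exactly when $|B|\ge j$. By Lemma 1, $\Delta=1$ if the independent set exists, and $\Delta=0$ if it does not. ■

Theorem 1 leaves open whether an algorithm could find good seeds without identifying the modularity sets. The rest of this section addresses that possibility.

### C. Masking Crowd Influence

***Definition 4:*** A graph is *$(r,m)$-sparse outside $Z$* if every nonempty set of at most $m$ vertices that induces minimum degree at least $r$ is contained in $Z$.

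Take integers $3\le s\le r$ and $\lambda\ge2$, and set
$$p=\lambda^{-s},\qquad t=\lambda^3r,\qquad m=2p^{-2}+2. \tag{4}$$
For a graph $\Gamma$, let $G(\Gamma)$ be the two-level hypergraph with $U=V(\Gamma)$, with $|T|=1/p$, and with these heads:

- every single vertex, with odds $p$;
- every pair of vertices, adjacent or not, with odds $p^2/2$;
- every $s$-clique of $\Gamma$, with odds $q=p^3/\binom rs$.

***Lemma 2:*** The hypergraph $G(\Gamma)$ has three properties.

(a) If $\Gamma$ is $(r,m)$-sparse outside $Z$, then every complementary pair lies in $Z$.

(b) If $\Gamma$ is $(r,m)$-sparse outside $\emptyset$, then $\sigma(S)\le2|S|$ for all $S$.

(c) If $A$ is a $t$-clique of $\Gamma$, then $\sigma(A)\ge\lambda^s/2$.

*Proof:* For (a), take $u\in U\setminus Z$, another node $v\in U$, and a set $B\subseteq U-u-v$ of size $j$. The first two kinds of heads give $\alpha,\beta\ge p+jp^2/2$. If $j\ge2p^{-2}$, then $\alpha\beta\ge1>\gamma$.

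Otherwise, $B+u+v$ has at most $m$ vertices. In the graph that it induces, repeatedly delete a vertex of current degree below $r$. By sparsity, all remaining vertices lie in $Z$, so $u$ is deleted. Charge each $s$-clique of this graph that contains $u$ to its first deleted vertex. A vertex is charged at most $\binom{r-1}{s-1}\le\binom rs$ times. Hence there are at most $(j+2)\binom rs$ such cliques. Using $p\le1/4$, we obtain
$$\gamma\le\frac{p^2}2+(j+2)p^3\le p^2+jp^3\le\Big(p+\frac{jp^2}2\Big)^2\le\alpha\beta.$$
Lemma 1 now gives (a).

For (b), part (a) shows that $\sigma$ is submodular. We have $\sigma(\emptyset)=0$, and a single node has spread at most $1+|T|p=2$. Therefore $\sigma(S)\le2|S|$.

For (c), the $s$-cliques inside $A$ have total odds $q\binom ts\ge p^3(t/r)^s=1$. Thus $\Phi(A)\le1/2$, and Eq. 3 gives $\sigma(A)\ge|T|/2$. ■

The pair hyperedges are what allow the individual influences to be so weak. As more users are seeded, they increase $\alpha\beta$ at least as fast as sparse cliques can increase $\gamma$. Only a dense cluster of cliques can overcome this effect.

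### D. Hiding a Single Dense Cluster

Lemma 2 needs a graph that is sparse outside the clique even when the clique is present. We show that the randomized graph product has this property.

***Lemma 3:*** Fix $\delta\in(0,\frac12)$. Let $r\le t$ and $m$ be positive integers depending on $n$, with $t\to\infty$ and $tm=n^{o(1)}$. Set
$$\ell=\left\lceil\frac4\delta\Big(\log(6tm)+\frac{2\log n}r\Big)\right\rceil. \tag{5}$$
A randomized procedure maps an $n$-vertex graph $F$ to a graph $\Gamma$ in time $n^{O(\ell)}$, such that each statement below holds with probability $1-o(1)$.

(a) If $F$ is a null graph, then $\Gamma$ is $(r,m)$-sparse outside $\emptyset$.

(b) If $F$ is a planted graph, then $\Gamma$ has a clique $Z$ with $t\le|Z|\le3t$, and is $(r,m)$-sparse outside $Z$.

*Proof:* Let $\kappa=\lceil n^\delta\rceil$ and $P=\lceil2t(n/\kappa)^\ell\rceil$, so that
$$2t\le P(\kappa/n)^\ell\le2t+1\le3t. \tag{6}$$
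The graph $\Gamma$ has $P$ vertices. Each carries a uniformly random $\ell$-tuple of vertices of $F$, called its *entries*. The tuples are independent of each other and of $F$. Two vertices are adjacent if every entry of one is equal or adjacent in $F$ to every entry of the other.

Condition on the planted set $Q$, with $Q=\emptyset$ in the null case. Let $Z$ consist of the vertices whose entries all lie in $Q$. It is a clique, and it is empty in the null case. In the planted case, $|Z|$ is binomial with the mean in Eq. 6. By Chebyshev's inequality, $t\le|Z|\le3t$ with probability $1-O(1/t)$. We prove sparsity for both cases together.

First, we claim that with probability $1-o(1)$, every $r$ vertices of $\Gamma$ have at least $\delta r\ell/2$ distinct entries. Reveal the $r\ell$ entries of $r$ fixed vertices in order. Each repeats an earlier entry with conditional probability at most $r\ell/n$. A failure needs more than $(1-\delta/2)r\ell$ repeats. Since $P\le3tn^{(1-\delta)\ell}$ and $\ell=O(\log n)$, the total failure probability is at most
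$$P^r\,2^{r\ell}\,(r\ell/n)^{(1-\delta/2)r\ell}\le\big(6tr\ell\,n^{-\delta/2}\big)^{r\ell}=o(1).$$
Call the tuples *dispersed* when the claim holds.

Next, suppose that some $B\not\subseteq Z$ has at most $m$ vertices and induces minimum degree at least $r$. Let $Y$ be the set of its entries outside $Q$, and let $y=|Y|$. Then $1\le y\le m\ell$. For each $x\in Y$, choose a vertex of $B$ with entry $x$, and a set $R_x$ of $r$ of its neighbors in $B$. The set $J=\bigcup_xR_x$ has size $j\le\min\{m,ry\}$. Two conditions hold:

1. All entries of the vertices in $J$ lie in $Q\cup Y$.
2. Each $x\in Y$ is equal or adjacent in $F$ to all entries of the vertices in $R_x$.

We take a union bound over these objects. For given $y$ and $j$, there are at most $n^yP^jm^{ry}$ choices of $Y$, $J$, and the subsets $R_x$ of $J$.

Fix one choice. Since $y\ell/\kappa\le m\ell^2/\kappa=o(1)$, condition 1 has probability at most
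$$\big((\kappa+y)/n\big)^{\ell j}\le\big(2(\kappa/n)^\ell\big)^j$$
for large $n$. Now fix any dispersed tuples. Condition 2 requires at least $\delta r\ell/2-1$ specified edges at each $x\in Y$, and hence at least $y(\delta r\ell/4-1/2)$ distinct edges in total. Each has an endpoint outside $Q$, so they are present independently with probability $1/2$.

By Eq. 6, the probability that the tuples are dispersed and some such $B$ exists is at most
$$\sum_{y\ge1}n^ym^{ry}\,2^{-y(\delta r\ell/4-1/2)}\sum_{j=1}^{ry}(6t)^j\le2\sum_{y\ge1}\Big(\sqrt2\,n\,(6tm)^r\,2^{-\delta r\ell/4}\Big)^y.$$
Eq. 5 bounds the expression in parentheses by $\sqrt2/n$. The sum is therefore $o(1)$. ■

### E. Inapproximability

***Theorem 2:*** The following statements hold even if the algorithm only has to handle two-level hypergraphs with $k=d$.

(i) If the SIMP has an algorithm with time $2^{O(d)}N^{O(1)}$ and ratio $d^{-O(1)}$, then planted cliques can be detected in time $n^{O((\log\log n)^2)}$.

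(ii) Let $a\ge0$ and $b>0$ be constants with $a+b<1$. If the SIMP has an algorithm with time $2^{d^{O(1)}}N^{O(d^a)}$ and ratio $2^{-O(d^b)}$, then planted cliques can be detected in time $n^{O((\log n)^{1-\epsilon})}$ for some $\epsilon>0$.

(iii) Let $s\ge4$ be a fixed integer and let $\xi>0$. The conclusion of (ii) also holds if, for heads of at most $s$ nodes, the SIMP has an algorithm with time $2^{d^{O(1)}}N^{O(1)}$ and ratio $d^{1-s/3+\xi}$.

*Proof:* Let $\rho(d)$ be the ratio of the algorithm. In each case we choose $3\le s\le r$ and $\lambda\ge2$, define $t$ and $m$ by Eq. 4, and set $k=d=3t$. For large $n$, the choices will satisfy the assumptions of Lemma 3, as well as
$$\rho(d)>4d\lambda^{-s}. \tag{7}$$
Given $F$, build $\Gamma$ by Lemma 3. Run the algorithm twice on $G(\Gamma)$, stopping each run at its time bound. Answer "planted" if some feasible output has spread above $2d$. This can be checked exactly by Eq. 3.

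For a null graph, Lemmas 2(b) and 3(a) give $\mathrm{OPT}\le2d$ with probability $1-o(1)$. For a planted graph, Lemmas 2(a), 2(c), and 3(b) give $\Delta<d$ and $\mathrm{OPT}\ge\lambda^s/2$ with probability $1-o(1)$. The promise then holds, and by Eq. 7 a successful run returns a spread above $2d$. In both cases the answer is correct with probability at least $8/9-o(1)$.

The length $N$ and the time spent outside the two runs are both $n^{O(s\ell)}$, where
$$\ell=O\Big(s\log\lambda+\log r+\frac{\log n}r\Big).$$
It remains to choose the parameters. Below, $C\ge2$ is a sufficiently large constant.

For (i), let $\rho(d)=d^{-C}$. Take $\lambda=2$ and $r=\lceil\log n\rceil$, so that $d=24r$. Take $s=\lceil(C+2)\log d\rceil$. Then Eq. 7 holds, and $tm$ is polylogarithmic in $n$. Both $s$ and $\ell$ are $O(\log\log n)$, and $2^{O(d)}=n^{O(1)}$. The total time is $n^{O((\log\log n)^2)}$.

For (ii), let the time be $2^{d^C}N^{Cd^a}$ and let $\rho(d)=2^{-Cd^b}$. Take $\lambda=2$ and $r=\lceil(\log n)^{1/C}\rceil$, so that $d=24r$. Take $s=\lceil(C+1)d^b\rceil$. For large $n$, we have $s\le r$ because $b<1$, and Eq. 7 holds because $2^{d^b}>4d$. Since $r=O(\sqrt{\log n})$, we have $tm=2^{O(r)}=n^{o(1)}$ and $\ell=O((\log n)/r)$. Consequently,
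$$2^{d^C}N^{Cd^a}=n^{O(1+r^{a+b-1}\log n)}=n^{O((\log n)^{1-\epsilon})},\qquad\epsilon=\frac{1-a-b}C.$$

For (iii), let the time be $2^{d^C}N^C$. Choose an integer $j>s/\xi$, and let $\epsilon=1/(C(3j+1))$. Take $r=\lceil(\log n)^\epsilon\rceil$ and $\lambda=r^j$, so that $d=3r^{3j+1}$. Eq. 7 holds because
$$4d\lambda^{-s}=4d\,(3r/d)^{s/3}=o\big(d^{1-s/3+\xi}\big).$$
Here $tm$ is polylogarithmic in $n$, $2^{d^C}=n^{O(1)}$, and $s\ell=O((\log n)^{1-\epsilon})$. This gives the stated time. ■

The reduction shows what the modularity sets reveal: they point directly to the hidden clique. The difficulty does not come from a shortage of seeds, since $k>\Delta$. For $s=7$ and $\xi<1/3$, part (iii) covers every ratio of order $1/d$.

## V. Algorithms

### A. Deterministic Weights

The reductions above rely on cancellation between fractional weights. Suppose now that all weights are 0 or 1, and discard the hyperedges of weight 0. Then $\sigma(S)=|\mathrm{cl}(S)|$. A *generator* of a node $z$ is an inclusion-minimal set $B$ with $z\in\mathrm{cl}(B)$.

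***Lemma 4:*** For weights in $\{0,1\}$, distinct nodes $u,v$ are complementary if and only if some generator contains both.

*Proof:* Suppose that Eq. 1 holds. Let $X=\mathrm{cl}(S+u)$ and $Y=\mathrm{cl}(S+v)$. Since $\mathrm{cl}(S)\subseteq X\cap Y$, we obtain
$$|\mathrm{cl}(S+u+v)|>|X|+|Y|-|X\cap Y|=|X\cup Y|.$$
Thus some $z\in\mathrm{cl}(S+u+v)$ lies outside $X\cup Y$. A generator of $z$ inside $S+u+v$ must contain both $u$ and $v$.

Conversely, let $B$ be a generator of $z$ that contains $u$ and $v$. Set $X=\mathrm{cl}(B-v)$, $Y=\mathrm{cl}(B-u)$, and $S=X\cap Y$. Minimality gives $z\notin X\cup Y$ and $u,v\notin S$. The set $S$ is closed and contains $B-u-v$. Hence $\mathrm{cl}(S+u)=X$ and $\mathrm{cl}(S+v)=Y$, while $\mathrm{cl}(S+u+v)\supseteq(X\cup Y)+z$. The left side of Eq. 1 is at least 1. ■

In other words, seeding the overlap of two cascades removes all cancellation between them. Algorithm 1 lists the generators by the substitution method of [14, 15].

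**Algorithm 1** Generator Listing

**Input:** a hypergraph with all weights equal to 1, and a node $z$.
**Output:** the list $\mathcal L$ of generators of $z$.

1. Initialize $\mathcal L=\{\{z\}\}$.
2. **while** some triple $(B,e,y)$ with $B\in\mathcal L$ and $y\in B\cap T_e$ is unprocessed **do**
3. &emsp;Mark it as processed, and set $B'=(B-y)\cup H_e$.
4. &emsp;**if** $B'$ contains no member of $\mathcal L$ **then**
5. &emsp;&emsp;Shrink $B'$ to a generator of $z$, and add that generator to $\mathcal L$.

***Theorem 3:*** For weights in $\{0,1\}$, all modularity sets can be computed in time $4^\Delta N^{O(1)}$.

*Proof:* In line 3, we have $\mathrm{cl}(B')\supseteq B$, so $z\in\mathrm{cl}(B')$. Line 5 can therefore delete nodes one at a time until it reaches a generator, which is new by line 4. By Lemma 4, a generator containing $v$ lies in $M_v+v$. Thus $|\mathcal L|\le|V|2^\Delta$, and the algorithm stops within time $|\mathcal L|^2N^{O(1)}$.

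Call a set *covered* if it contains a member of the final list. Suppose that $H_e\subseteq S$, that $y\in T_e$, and that $S+y$ contains some $B\in\mathcal L$. If $y\notin B$, then $S$ is covered. If $y\in B$, then $S$ contains $(B-y)\cup H_e$, which is covered because its triple was processed. So $S$ is covered in both cases.

Now let $z\in\mathrm{cl}(S)$. The set $\mathrm{cl}(S)$ is covered, and undoing the activations one at a time shows that $S$ is covered. In particular, every generator of $z$ belongs to $\mathcal L$. Running Algorithm 1 for each $z$ and applying Lemma 4 gives all modularity sets. ■

For these weights, the algorithms of [1, 4] can therefore be run from the hypergraph alone in time $2^{O(\Delta)}N^{O(1)}$. Cycles and crowds of any size are allowed.

### B. Head-Union Greedy

We return to arbitrary weights, in shallow hypergraphs. Let $\mathcal H$ consist of all heads and all single-node sets. Algorithm 2 replaces the subsets of $M_v$ with unions of $K$ members of $\mathcal H$, where repetition is allowed.

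**Algorithm 2** Head-Union Greedy

**Input:** a shallow hypergraph, a budget $k$, and an integer $K\ge1$.
**Output:** a set of at most $k$ seeds.

1. **for** $\tau=1,\dots,k$ **do**
2. &emsp;Set $S=\emptyset$.
3. &emsp;**repeat** $\lfloor k/\tau\rfloor$ times
4. &emsp;&emsp;Among the sets $B=(H_1\cup\dots\cup H_K)\setminus S$ with $H_i\in\mathcal H$ and $|B|\le\tau$, find one that maximizes $\sigma(S\cup B)$.
5. &emsp;&emsp;Update $S=S\cup B$.
6. Return the best final set $S$ over all $\tau$.

***Lemma 5:*** Let $G$ be shallow, with heads of at most $s$ nodes. Let $S,A\subseteq V$ satisfy $|A|\le\tau$ and $\sigma(A\mid S)>0$. Then some set $B\subseteq A$ of the form in line 4 satisfies
$$\sigma(B\mid S)\ge\max\{2^{-\tau/K},\tau^{-s}\}\cdot\sigma(A\mid S).$$

*Proof:* For every outcome of the live pairs and every $X\subseteq V$, we claim that
$$\mathrm{cl}(X)=\bigcup_{H\in\mathcal H,\ H\subseteq X}\mathrm{cl}(H). \tag{8}$$
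The right side lies between $X$ and $\mathrm{cl}(X)$, so it suffices to show that it is closed. A single-node head in it lies in one of the closed sets of the union. A crowd in it must lie in $X$, because its nodes belong to no tail. The closure of that crowd is then one of the sets of the union. This proves Eq. 8.

Fix an order on $\mathcal H$. Assign each node of $\mathrm{cl}(S\cup A)\setminus\mathrm{cl}(S)$ to the first $H\subseteq S\cup A$ whose closure contains it. Let $x_H$ be the expected number of nodes assigned to $H$, divided by $\sigma(A\mid S)$. By Eq. 8, the numbers $x_H$ sum to 1. For $B\subseteq A$, let $\mu(B)=\sum_{H\subseteq S\cup B}x_H$. Every node assigned to a subset of $S\cup B$ is activated by $S\cup B$, so
$$\sigma(B\mid S)\ge\mu(B)\,\sigma(A\mid S).$$

Draw $H_1,\dots,H_K$ independently with probabilities $x_H$. The set $(H_1\cup\dots\cup H_K)\setminus S$ is a subset of $A$, so some value $B$ occurs with probability at least $2^{-\tau}$. This value can occur only if every $H_i$ lies in $S\cup B$. Hence $\mu(B)^K\ge2^{-\tau}$, which gives the first bound.

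For the second bound, note that $x_H>0$ implies that $H\setminus S$ is a nonempty subset of $A$ with at most $s$ nodes. There are at most $\tau^s$ such subsets. One of the sets $B=H\setminus S$ therefore has $\mu(B)\ge\tau^{-s}$, and we take $H_1=\dots=H_K=H$. ■

***Theorem 4:*** On shallow hypergraphs with heads of at most $s$ nodes, Algorithm 2 has a randomized implementation with time $N^{K+O(1)}$ and ratio
$$\rho=\frac{\theta}{4(\Delta+1)},\qquad\text{where }\theta=\max\{2^{-(\Delta+1)/K},\ (\Delta+1)^{-s}\}.$$

*Proof:* First assume that $\sigma$ is evaluated exactly, and consider $\tau=\min\{k,\Delta+1\}$. Let $v_1,\dots,v_k$ be optimal seeds, and define $A_i=(\{v_1,\dots,v_{i-1}\}\cap M_{v_i})+v_i$. Each $A_i$ has at most $\tau$ nodes. For the current set $S$, monotonicity and Eq. 2 give
$$\mathrm{OPT}-\sigma(S)\le\sum_{i=1}^k\sigma\big(v_i\mid S\cup\{v_1,\dots,v_{i-1}\}\big)\le\sum_{i=1}^k\sigma(A_i\mid S).$$
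Apply Lemma 5 to the $A_i$ with the largest gain. Each iteration then closes at least a fraction $\theta/k$ of the remaining gap to OPT. There are $\lfloor k/\tau\rfloor\ge k/(2\tau)$ iterations. Since $1-e^{-x}\ge3x/4$ for $0\le x\le1/2$, the final spread is at least
$$\big(1-e^{-\theta/(2\tau)}\big)\mathrm{OPT}\ge\frac{3\theta}{8\tau}\,\mathrm{OPT}\ge\frac32\,\rho\cdot\mathrm{OPT}.$$

The algorithm makes $N^{K+O(1)}$ evaluations. Replace each by the average of $KN^{O(1)}$ fresh simulations. By Hoeffding's inequality, with probability at least $2/3$ all estimates are within $\eta=1/(8k|V|)$ of their true values. Each selection in line 4 or 6 then loses at most $2\eta$. The total loss is at most $2(k+1)\eta\le1/(2|V|)$.

If $\rho\ge1/|V|$, this loss is at most $\frac12\rho\cdot\mathrm{OPT}$, because $\mathrm{OPT}\ge1$. If $\rho<1/|V|$, the nonempty output already has spread at least $1\ge\rho\cdot\mathrm{OPT}$. ■

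### C. Trade-off between Time and Ratio

***Corollary 1:*** Assume that there is no $\epsilon>0$ for which planted cliques can be detected in time $n^{O((\log n)^{1-\epsilon})}$. Let $0\le a<1$ and $b>0$ be constants. On shallow hypergraphs, the SIMP has an algorithm with time $N^{O(d^a)}$ and ratio $2^{-O(d^b)}$ if and only if $a+b\ge1$.

*Proof:* Theorem 4 with $K=\lceil d^a\rceil$ gives a ratio of $2^{-O(d^{1-a})}$, which suffices when $a+b\ge1$. Two-level hypergraphs are shallow, so Theorem 2(ii) excludes $a+b<1$. ■

The same assumption has three further consequences.

- On shallow hypergraphs, polynomial time gives a ratio of $2^{-O(d)}$. No ratio $2^{-O(d^b)}$ with $b<1$ is possible, even with an extra factor of $2^{\mathrm{poly}(d)}$ in the time.
- On shallow hypergraphs whose crowds have at most a fixed number $s\ge4$ of users, the best polynomial-time ratio is $d^{-\Theta(s)}$.
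- On arbitrary hypergraphs, a ratio of $1/\mathrm{poly}(d)$ is achievable in time $N^{O(d)}$ by [5], but not in time $N^{O(d^a)}$ for any $a<1$.

## VI. Conclusion

This paper examined whether a small supermodular degree can be exploited when only the hypergraph is given. For weights in $\{0,1\}$, the modularity sets can be recovered within the running time of the existing algorithms. For fractional weights, weak influences can hide them. Under the assumption of Corollary 1, the best ratio on shallow hypergraphs in time $2^{O(d)}N^{O(1)}$ then falls from $\Omega(1/d)$ to $2^{-d^{1-o(1)}}$.

Two questions remain open. The guarantee of Theorem 4 is proved only for shallow hypergraphs, and we do not know whether general hypergraphs admit the same trade-off. The inapproximability results rest on average-case assumptions, and it would be useful to derive them from a worst-case one.
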